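# Worst-Case Orbit Recovery on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbit recovery is the problem of estimating a signal from noisy, randomly rotated copies of it. Over $SO(3)$, existing efficient algorithms require a generic or randomly perturbed signal. We determine the complexity of the problem for arbitrary signals of band limit $L$ and norm at most one.

For $1/L\le\epsilon\le\epsilon_0$, the number of moments needed to identify every signal to accuracy $\epsilon$ is $\Theta\big(\frac{\log L}{\epsilon\log(1/\epsilon)}\big)$. This is also the order of the exponent of the noise variance $\sigma^2$ in the high-noise sample complexity. For exact identification, the number lies between $cL$ and $CL\log^2L$.

For each fixed $\epsilon$, we give an algorithm that recovers every signal with $L^{O(\log(2+\sigma^2\log L))}$ samples and operations. Once $\sigma^2\log L$ exceeds a constant, no estimator can improve this exponent by more than a constant factor. The algorithm also learns the distribution of clean cryo-EM images, for every molecule and every unknown viewing distribution. In contrast, recovering the molecule itself from projections can require exponentially many images.

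## 1 Introduction

Many experiments record the same object repeatedly in orientations that cannot be controlled. In cryo-electron tomography, for example, a macromolecule is estimated from many noisy three-dimensional copies. When the noise is too strong for the copies to be aligned, one relies on rotation-invariant statistics, an approach that goes back to Kam [18]. Orbit recovery [3] is the standard model of this task in statistics and learning theory.

Let $G=SO(3)$ act on a $D$-dimensional space $V$ of functions on one or several concentric spheres, spanned by spherical harmonics of degree at most $L$. For an unknown $x\in V$ with $\|x\|\le1$, we observe independent samples
$$Y_i=g_ix+\sigma Z_i,\qquad g_i\sim\mathrm{Haar}(G),\quad Z_i\sim N(0,I_D),\tag{1.1}$$
where $\sigma$ is known. The error is measured by $\operatorname{dist}(x,y)=\min_g\|gx-y\|$. We study two worst-case quantities.

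- The sample complexity $n^*(\epsilon,\sigma)$ is the least $n$ for which some estimator has error at most $\epsilon$ with probability at least $0.9$, for every $x$.
- The moment order $k^*(\epsilon)$ is the least $k$ such that $\operatorname{dist}(x,y)\le\epsilon$ whenever $\|x\|,\|y\|\le1$ and the moments $\int(gx)^{\otimes j}dg$ and $\int(gy)^{\otimes j}dg$ agree for all $j\le k$.

Agreement of these moments is equivalent to agreement of all invariant polynomials of degree at most $k$.

### 1.1 Motivations

For rotations of the circle, three moments determine a generic signal, while some signals need $2L-1$ moments and $\sigma^{4L-2}$ samples [4]. This exponential lower bound has directed most later work toward generic or random signals.

Less is known over $SO(3)$. Liu and Moitra [21] observed that no algorithm, and not even a sample bound, subexponential in $D$ was available. They obtained the bound $(L/\delta)^{O(\log L)}\mathrm{poly}(\sigma/\epsilon)$ after perturbing every coefficient of the signal by Gaussian noise of size $\delta$. They left open whether the worst-case obstructions known for the circle occur over $SO(3)$.

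Genericity excludes symmetric objects and signals with gaps in their spectrum. Moreover, the exponential lower bound on the circle comes from pairs of signals at distance $O(1/L)$, so it says nothing about recovery to a fixed accuracy. We therefore ask how many samples, and how much computation, are needed to recover *every* signal to accuracy $\epsilon$.

### 1.2 Contribution and Organization of the Paper

We determine $k^*(\epsilon)$ up to absolute constants for $1/L\le\epsilon\le\epsilon_0$, and up to a factor $\log^2L$ for all smaller $\epsilon$, including $\epsilon=0$. At any fixed accuracy, we give an algorithm whose running time is polynomial in $L$ and in the minimax sample size. It needs no perturbation of the signal. Its cost is $L^{O(\log\log L)}$ for constant $\sigma$ and $L^{O(\log L)}$ for $\sigma$ polynomial in $L$, and both exponents have the optimal order.

Our upper bounds rest on the nested spaces of polynomials restricted to the unknown orbit. Their dimensions grow slowly, whatever the signal is. This forces a truncated kernel built from these spaces to concentrate near the diagonal, which gives identifiability. It also allows high-order moments to be estimated and used in compressed form, which gives the algorithm.

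Section 2 introduces these spaces and the algorithm. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 lists the remaining gaps. The proofs are in the appendices.

## 2 Notations, Theoretical Background and Algorithms

We write $\mathbb B$ for the closed unit ball of $\mathbb R^D$ and $\|\cdot\|_1$ for the trace norm of a matrix or the $\ell_1$ norm of a vector. The letters $c,C$ denote positive absolute constants, and subscripts indicate any other dependence. Running times count real arithmetic operations. Gaussian sampling and symmetric eigendecomposition are treated as polynomial-cost primitives.

### 2.1 Spaces of Polynomials on Orbits

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, with the $L^2$ norm of the uniform probability measure. Let $\pi_l$ be the representation of $G$ on $\mathcal H_l$.

For a probability measure $\mu$ on $\mathbb B$, let $W_k\subset L^2(\mu)$ consist of the polynomials of degree at most $k$, and put $h(k)=\dim W_k$. Suppose that $\mu$ is supported on an orbit $Gx$. A polynomial of degree $k$ in $gx$ is a combination of matrix entries of $\pi_0(g),\dots,\pi_{kL}(g)$. Hence
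$$h(k)\le\sum_{l\le kL}(2l+1)^2\le27L^3k^3.\tag{2.1}$$
The same bound holds for any linear image of an orbit. For a union of $q$ such sets, it is multiplied by $q$.

The algorithms below use only a bound of this kind. We describe them for general observations $Y=X+\sigma Z$ with $X\sim\mu$.

### 2.2 Truncated Moment Estimation

Put $\bar x=(1,x)/\sqrt2$. A *form of order $j$* is a symmetric matrix $F$ on $(\mathbb R^{D+1})^{\otimes j}$. It represents the polynomial $F[x]=\langle\bar x^{\otimes j},F\bar x^{\otimes j}\rangle$. Tensor products of forms represent products of polynomials.

**Algorithm 1.** The parameters are $k$, $N$ and $n_0$. Set $\varphi_0\equiv1$. For $j=1,\dots,k$:

1. Put $\psi_j(x)=\varphi_{j-1}(x)\otimes\bar x$.
2. Take $n_0$ fresh observations. Replace each by $\widetilde Y=Y+\mathrm i\sigma Z'$, where $Z'$ is an independent standard Gaussian vector. Let $\widehat C_j$ be the real part of the average of $\psi_j(\widetilde Y)\psi_j(\widetilde Y)^\top$, formed without complex conjugation.
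3. Let the rows of $U_j$ be orthonormal eigenvectors for the $N$ largest eigenvalues of $\widehat C_j$, or for all eigenvalues if there are fewer than $N$. Set $\varphi_j=U_j\psi_j$ and $\Lambda_j=U_j\widehat C_jU_j^\top$.

Thus $\varphi_j(x)=R_j\bar x^{\otimes j}$, where $R_0=1$ and $R_j=U_j(R_{j-1}\otimes I)$ has orthonormal rows. For a form $F$ of order $j$, we estimate $\mathbb E\,F[X]$ by
$$\mathcal L(F)=\operatorname{tr}(\Lambda_jR_jFR_j^\top).$$
The large matrices $R_j$ and $F$ are never stored, because for a form $Q$ of order one,
$$R_{j+1}(F\otimes Q)R_{j+1}^\top=U_{j+1}\big(R_jFR_j^\top\otimes Q\big)U_{j+1}^\top.\tag{2.2}$$

### 2.3 Sampling by Successive Magnification

Suppose that we put randomized questions to a hidden point $X\sim\mu$, and that the probability of each answer is a polynomial in $X$. The law of the answers then depends only on moments of $\mu$, so the answers can be simulated using $\mathcal L$. We design questions that locate $X$ with small total degree.

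Let $r=2^{-j}$ and $m=2/r$. With $T_m$ the Chebyshev polynomial, define
$$a_r(s)=\frac34\Big(1-\frac{T_m(1-s/2)}{T_m(1+r^2/2)}\Big),\qquad b_r(s)=\frac{a_r(s)}{s+r^2}.$$
Since $a_r(-r^2)=0$, the function $b_r$ is a polynomial of degree $m-1$. Since $T_m(1+r^2/2)\ge1+m^2r^2/2=3$, we have $1/2\le a_r\le1$ on $[0,4]$.

For a center $z\in\mathbb B$ and an orthonormal basis $e_1,\dots,e_{D+1}$ of $\mathbb R^{D+1}$, put
$$q_0(x)=1-a_r(\|x-z\|^2),\qquad q_i(x)=b_r(\|x-z\|^2)\,\langle e_i,(r,x-z)\rangle^2.\tag{2.3}$$
On $\mathbb B$, these polynomials are nonnegative and sum to one.

Let $Q_{\rm one}$, $Q_{\rm dist}$, $Q_i$ and $S_u$ be the forms of order one that represent $1$, $\|x-z\|^2$, $\langle e_i,(r,x-z)\rangle^2$ and the coordinate $x_u$, respectively. Write $1-a_r(s)=\sum_t\alpha_ts^t$ and $b_r(s)=\sum_t\beta_ts^t$. Then $q_i$ is represented by the following form $F_i$ of order $m$:
$$F_0=\sum_{t\le m}\alpha_t\,Q_{\rm dist}^{\otimes t}\otimes Q_{\rm one}^{\otimes(m-t)},\qquad F_i=\sum_{t<m}\beta_t\,Q_{\rm dist}^{\otimes t}\otimes Q_{\rm one}^{\otimes(m-1-t)}\otimes Q_i.\tag{2.4}$$

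**Algorithm 2.** The parameters are $J$ and $t_0$. Set $z_0=0$ and $F=1$. For $j=0,\dots,J-1$:

1. Repeat the following $t_0$ times.
   - Draw a Haar-random orthonormal basis and form (2.4) with $r=2^{-j}$ and $z=z_j$.
   - Choose $i$ with probability proportional to $\max\{\mathcal L(F\otimes F_i),0\}$, taking $i=0$ if all these numbers vanish.
   - Replace $F$ by $F\otimes F_i$.
2. Let $z_{j+1}$ be the projection onto $\mathbb B$ of the vector $(\mathcal L(F\otimes S_u))_{u\le D}/\mathcal L(F)$. Take $z_{j+1}=0$ if $\mathcal L(F)\le0$.

Return $\widehat X=z_J$.

Every form that occurs has order at most $k=2^{J+1}t_0$. By (2.2), one run costs $\mathrm{poly}(D,N,k)$ operations.

## 3 Main Results

Put $\epsilon_0=1/40000$. We have not optimized any constants.

**Assumption 1.** The measure $\mu$ is supported on $\mathbb B$, and $h(k)\le Bk^\alpha$ for all $k\ge1$, with known $B\ge2$ and $\alpha\ge0$.

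**Assumption 2.** The representation $V$ is an orthogonal sum of copies of $\mathcal H_0,\dots,\mathcal H_L$. Each of $\mathcal H_1,\dots,\mathcal H_L$ occurs, and $L\ge1/\epsilon_0$.

Assumption 2 allows any number of spherical shells and places no condition on the signal. By (2.1), the law of $gx$ satisfies Assumption 1 with $B=27L^3$ and $\alpha=3$.

### 3.1 Optimality Guarantees for the Moment Order

**Theorem 1.** *Suppose that Assumption 2 holds and $1/L\le\epsilon\le\epsilon_0$. Put*
$$\kappa=\frac{\log L}{\epsilon\log(1/\epsilon)}.$$
*Then $c\kappa\le k^*(\epsilon)\le C\kappa$. Moreover, with $K=\lceil c\kappa\rceil$,*
$$n^*(\epsilon,\sigma)\ge\frac14\Big(\frac{\sigma^2K}{13}\Big)^K\quad\text{for }\sigma>0,\qquad n^*(\epsilon,\sigma)\le C_{V,\epsilon}\,\sigma^{2C\kappa}\quad\text{for }\sigma\ge1.$$

The moment order thus increases from $\Theta(\log L)$ at constant accuracy to $\Theta(L)$ at accuracy $1/L$.

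The proof, given in Appendix B, applies equally to $SO(2)$. Its upper bound holds for every compact group whose orbits satisfy Assumption 1. For a finite group, it shows that invariants of degree $C\epsilon^{-1}(1+\log|G|/\log(1/\epsilon))$ determine every orbit in the unit ball to accuracy $\epsilon$. Noether's bound for exact separation is $|G|$.

The next theorem shows that the growth essentially stops at accuracy $1/L$.

**Theorem 2.** *Under Assumption 2, invariant polynomials of degree at most $CL\log^2L$ separate all orbits in $V$. Consequently, for $0\le\epsilon\le1/L$,*
$$cL\le k^*(\epsilon)\le CL\log^2L.$$

The bound does not depend on the number of shells. It is proved in Appendix C.

### 3.2 Optimality Guarantees for the Algorithm

The sample upper bound in Theorem 1 contains an unspecified constant and comes with no bound on computation. The following result, proved in Appendix D, controls both.

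**Theorem 3.** *Suppose that Assumption 1 holds, $\sigma\ge0$ and $0<\epsilon,\delta\le1/2$. Algorithms 1 and 2 can be run with*
$$k\le C_\alpha\,\epsilon^{-1}\log\frac B{\epsilon\delta},$$
*using at most $(2D)^C(2+k\sigma^2)^{C_\alpha k}$ samples and operations, so that the following holds. With probability at least $1-\delta$ over Algorithm 1, the output $\widehat X$ of Algorithm 2 can be coupled with $X\sim\mu$ in such a way that*
$$\mathbb P(\|\widehat X-X\|>\epsilon)\le\delta.$$

In model (1.1), the point $X$ lies on the orbit of $x$, so $\widehat X$ estimates that orbit. Taking $\delta=1/20$ and comparing with Theorem 1 gives the following conclusion.

**Proposition 1.** *Fix $0<\epsilon\le\epsilon_0$. Suppose that Assumption 2 holds, $L\ge1/\epsilon$ and $D\le L^{O(1)}$. Every signal in the unit ball can be recovered to accuracy $\epsilon$, with probability at least $0.9$, using*
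$$L^{O_\epsilon(\log(2+\sigma^2\log L))}$$
*samples and operations. If $\sigma^2\log L\ge C_\epsilon$, then every estimator needs $L^{\Omega_\epsilon(\log(2+\sigma^2\log L))}$ samples for some signal.*

In particular, worst-case recovery at fixed accuracy has polynomial complexity exactly when $\sigma^2=O(1/\log L)$.

### 3.3 Tomographic Projections

In the shell model of cryo-EM [3, 15], one observes only the restriction of $gx$ to the equator of each shell. White noise of level $\sigma$ is added in the space of trigonometric polynomials of degree at most $L$.

Normalize the clean images to have norm at most one. By Section 2.1, Theorem 3 samples approximately from their law with $B=27qL^3$. This holds for any mixture of $q$ molecules and any unknown viewing distributions. The last step, from clean images to the volume, cannot have a comparable worst-case guarantee.

**Proposition 2.** *Consider the projected model with uniform rotations. For all sufficiently large $L$, recovering every signal in the unit ball to accuracy $1/8$, up to rotation and reflection and with probability at least $0.9$, requires at least $\sigma^2e^{cL}$ images.*

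The proof is in Appendix E.

## 4 Related Work

The link between moments and high-noise sample complexity was established in [1, 3, 4, 23]. On the circle, Bandeira, Niles-Weed and Rigollet [4] obtained the worst-case rate $\sigma^{2L-1}/\sqrt n$ for fixed $L$. Our lower bound uses their moment-matching method. It replaces their two frequencies by many frequencies with no short integer relation, and transfers the construction to the sphere. The dependence on $L$ has been studied for prescribed Fourier decay [13] and for Gaussian signals [24]. In the latter setting, a transition also occurs when the signal-to-noise ratio is of order $\log L$.

Over $SO(3)$, Fan et al. [15] proved that three moments identify a generic orbit locally. Constructive generic results now cover non-uniform rotations [6] and projections [2]. The quantitative guarantee closest to ours is the smoothed bound of Liu and Moitra [21]. It is polynomial in $\sigma$ and $1/\epsilon$, which Theorem 1 shows to be impossible in the worst case. General degree bounds from invariant theory [10] do apply to all signals, but they are polynomials of higher degree in $L$ and do not improve when an error $\epsilon$ is allowed.

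On an interval, $k$ moments determine a distribution to Wasserstein accuracy $O(1/k)$ [19]. Lemma 2 below plays a similar role for orbits. Its commutator calculation is classical for Christoffel–Darboux kernels [25]. Macaulay's theorem, which gives the factor $\log(1/\epsilon)$, has been used to control the growth of sumsets in [14]. Theorem 2 relies on a spectral gap theorem of Varjú [27].

Algorithm 1 is a version of the iterated projection method of Li and Liu [20], developed further by Diakonikolas and Kane [12]. The use of imaginary noise to remove bias is due to Stefanski [26]. Reweighting moments by squares of random linear forms appears in [5], and information bounds for repeated conditioning appear in [7]. Halving the error at a cost inversely proportional to it resembles the bootstrapping procedure of [17]. Gatmiry, Kelner and Lee [16] give quasi-polynomial algorithms for Gaussian mixtures whose centers have small covering number. They learn the noisy distribution, whereas Theorem 3 learns the clean one.

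## 5 Conclusions

Orbit recovery over $SO(3)$ at fixed accuracy needs no genericity assumption. Its worst-case complexity is quasi-polynomial for polynomially bounded noise, and one algorithm attains the optimal order of the exponent at every noise level.

Two gaps remain. The bounds for exact separation differ by a factor $\log^2L$. For $1/L\le\epsilon\le\epsilon_0$, the moment order used by our algorithm exceeds the optimal one by a factor of order $\log(1/\epsilon)$. The constants are large, and we make no claim of practical efficiency.

## Appendix A. Some Preliminary Results

The function $h$ is the Hilbert function of a standard graded algebra, namely the homogenized coordinate ring of $\operatorname{supp}\mu$. We use Macaulay's theorem [9, Section 4.2] in the following form.

For $k\ge1$, every positive integer has a unique expansion
$$a=\sum_{i=i_0}^k\binom{i+d_i}{i},\qquad i_0\ge1,\quad d_k\ge\dots\ge d_{i_0}\ge0.$$
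Put $a^{\langle k\rangle}=\sum_i\binom{i+1+d_i}{i+1}$. The map $a\mapsto a^{\langle k\rangle}$ is increasing, and $h(k+1)\le h(k)^{\langle k\rangle}$.

**Lemma 1.** *If $h(k)\le\binom{k+d}d$ for positive integers $k$ and $d$, then $h(2k)\le4^{d+1}h(k)$.*

*Proof.* Expand $h(k)$ as above and put $e=d_k$, so that $e\le d$. Let $q\le k$ be the number of indices with $d_i=e$. Applying Macaulay's bound $k$ times gives
$$h(2k)\le\sum_i\binom{i+k+d_i}{d_i}\le(q+1)\binom{2k+e}e.$$
Here the terms with $d_i<e$, if there are any, sum to at most $\sum_{j\le2k}\binom{j+e-1}{e-1}=\binom{2k+e}e$.

The largest $\lceil q/2\rceil$ indices are all at least $\lceil k/2\rceil$. Hence $h(k)\ge\lceil q/2\rceil\binom{\lceil k/2\rceil+e}e$. The ratio of the two bounds is at most $4\cdot4^e$. ∎

**Lemma 2.** *Suppose that Assumption 1 holds and $0<\epsilon\le1/2$. There are an integer*
$$k\le\frac{C_\alpha}\epsilon\Big(1+\frac{\log B}{\log(1/\epsilon)}\Big)$$
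*and a polynomial $K(u,v)$, of degree less than $2k$ in each argument, such that $\iint K^2\,d\mu\,d\mu>0$ and*
$$\iint\|u-v\|^2K(u,v)^2\,d\mu(u)\,d\mu(v)\le\epsilon^2\iint K(u,v)^2\,d\mu(u)\,d\mu(v).\tag{A.1}$$

*Proof.* Choose an integer $d_0\ge\max\{1,\alpha\}$ such that $(7d)^\alpha\le2^d$ for all $d\ge d_0$. Set
$$d=d_0+\Big\lceil\frac{\log B}{\log(1/\epsilon)}\Big\rceil,\qquad k=\Big\lceil\frac{2(d+2)}\epsilon\Big\rceil\le\frac{7d}\epsilon.$$
Then
$$h(k)\le B(7d/\epsilon)^\alpha\le(2/\epsilon)^d\le(k/d)^d\le\binom{k+d}d,$$
so Lemma 1 applies.

Let $P_j$ be the orthogonal projection onto $W_j\ominus W_{j-1}$, where $W_{-1}=0$, and let $n_j$ be its rank. Put
$$\lambda=\frac{(d+2)\log2}k,\qquad\tau=e^{-\lambda},\qquad w_j=\max\{\tau^j-\tau^{2k},0\}.$$
Let $K$ be a polynomial kernel of the operator $\mathcal K=\sum_{j<2k}w_jP_j$. Put $\Sigma=\sum_{j<2k}\tau^{2j}n_j$.

Since $\Sigma\ge\tau^{2k}h(k)$, Lemma 1 gives
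$$\tau^{4k}h(2k)\le\tau^{2k}4^{d+1}\Sigma=\Sigma/4.$$
By the triangle inequality,
$$\iint K^2=\sum_jw_j^2n_j\ge\big(\sqrt\Sigma-\tau^{2k}\sqrt{h(2k)}\big)^2\ge\Sigma/4.$$

Let $A_i$ denote multiplication by the $i$th coordinate on $L^2(\mu)$. It is self-adjoint and maps $W_j$ into $W_{j+1}$, so $P_aA_iP_b=0$ when $|a-b|\ge2$. The commutator $[A_i,\mathcal K]$ has kernel $(u_i-v_i)K(u,v)$ and blocks $(w_b-w_a)P_aA_iP_b$. Also, $\sum_iA_i^2\preceq I$ implies $\sum_i\|A_iP_j\|_{\rm HS}^2\le n_j$. Therefore
$$\iint\|u-v\|^2K^2=2\sum_{j<2k}(w_j-w_{j+1})^2\sum_i\|P_{j+1}A_iP_j\|_{\rm HS}^2\le2\lambda^2\Sigma.$$
The ratio of the two integrals is at most $8\lambda^2\le(2(d+2)/k)^2\le\epsilon^2$. ∎

**Lemma 3.** *Let $p(x)=\langle A,\bar x^{\otimes j}\rangle$ with $\|A\|_F\le1$. Then $\mathbb E\,p(\widetilde Y)=\mathbb E\,p(X)$ and $\mathbb E|p(\widetilde Y)|^2\le(1+j\sigma^2)^j$.*

*Proof.* We may symmetrize $A$. Condition on $X$ and put $\zeta=(0,Z+\mathrm iZ')/\sqrt2$. Then
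$$p(\widetilde Y)=\sum_{s=0}^j\binom js\sigma^s\langle A_s,\zeta^{\otimes s}\rangle,$$
where $A_s$ is the contraction of $A$ with $\bar X^{\otimes(j-s)}$ and has norm at most one.

For a standard complex Gaussian vector, distinct monomials $\zeta^\nu$ are orthogonal and have squared norm $\nu!$. The terms above are therefore orthogonal, and those with $s\ge1$ are centered. The second moment is at most
$$\sum_s\binom js^2s!\,\sigma^{2s}\le\sum_s\binom js(j\sigma^2)^s.\qquad∎$$

## Appendix B. Proof of Theorem 1

### B.1 Upper Bounds

Let $\mu$ and $\mu'$ be the laws of $gx$ and $gy$. Take $k$ and $K$ from Lemma 2 for $\mu$, and suppose that the moments agree through order $4k$.

Both integrands in (A.1) have degree at most $4k$ in $v$. We may therefore replace $d\mu(v)$ by $d\mu'(v)$ without changing either side. Since $\|u-v\|\ge\operatorname{dist}(x,y)$ on the product of the two orbits, it follows that $\operatorname{dist}(x,y)\le\epsilon$. By (2.1), $k^*(\epsilon)\le C\kappa$. The same argument gives $k^*(\epsilon/2)\le C\kappa$.

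The pairs in the unit ball at distance at least $\epsilon$ form a compact set. On this set, the vectors of moments through order $k^*(\epsilon/2)$ differ by at least some $\gamma>0$. For $\sigma\ge1$, Lemma 3 and Chebyshev's inequality estimate this vector within $\gamma/3$, with probability at least $0.9$, from $C_{V,\epsilon}\sigma^{2k^*(\epsilon/2)}$ samples. Any signal in the unit ball whose moments are within $\gamma/3$ of the estimate then has error less than $\epsilon$.

### B.2 Signals with Equal Moments

Put
$$Q=\frac1{1000\epsilon}\ge40,\qquad d=\Big\lfloor\frac{\log L}{\log(1/\epsilon)}\Big\rfloor\ge1,\qquad k=\Big\lfloor\frac{dQ}{20}\Big\rfloor.$$
Choose a prime $p\in[Q^d/2,Q^d]$. Then $2\le k<p\le L$ and $k+1\ge\kappa/40000$.

The number of vectors $\nu\in\mathbb Z^d$ with $\|\nu\|_1\le k$ is at most
$$2^d\binom{k+d}d\le\big(2e(1+Q/20)\big)^d<(Q/2)^d\le p.$$
Draw $l_1,\dots,l_d$ independently and uniformly from $\{1,\dots,p\}$. Each such nonzero $\nu$ satisfies $\sum_i\nu_il_i\equiv0\pmod p$ with probability $1/p$. Hence there is a choice for which none does. Fix it and put $l_0=p$. The integers $l_0,\dots,l_d$ are distinct, and
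$$\sum_{i=0}^d\nu_il_i\ne0\qquad\text{whenever }\nu\in\mathbb Z^{d+1}\text{ and }0<\|\nu\|_1\le k.\tag{B.1}$$

Let $u_l(\theta)\in\mathcal H_l$ be the function $\operatorname{Re}\big(e^{\mathrm i\theta}(\xi_1+\mathrm i\xi_2)^l\big)$, normalized to unit norm. With $s=d+1$, define the unit vectors
$$x_\phi=s^{-1/2}\sum_{i=0}^du_{l_i}(\phi_i).$$
An invariant polynomial of degree at most $k$, evaluated at $x_\phi$, is a trigonometric polynomial in $\phi$ whose frequencies satisfy $\|\nu\|_1\le k$. Rotations about the vertical axis show that it is unchanged by the shifts $\phi_i\mapsto\phi_i+l_i\theta$. By (B.1), it is constant. Thus all the $x_\phi$ have the same moments through order $k$.

### B.3 Estimating the Distance Between Orbits

Let $H\subset G$ be the subgroup preserving the vertical axis as a line. The set $Hx_0$ consists of at most two closed curves in the torus $\{x_\phi\}$, each of length at most $2\pi p$. It therefore has an $\epsilon$-net with at most $8p/\epsilon$ points.

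Let $\phi$ be uniform and $\phi'$ fixed. For $|\theta|\le\pi$, we have $\|u_l(\theta)-u_l(0)\|\ge2|\theta|/\pi$. The exponential Markov inequality gives
$$\mathbb P(\|x_\phi-x_{\phi'}\|\le\rho)\le e^s\Big(\frac1{2\pi}\int_{\mathbb R}e^{-4\theta^2/(\pi\rho)^2}d\theta\Big)^s\le(2\rho)^s.$$
Consequently, $x_\phi$ lies within $3\epsilon$ of $Hx_0$ with probability at most
$$\frac{8p}\epsilon(8\epsilon)^{d+1}\le64(8\epsilon Q)^d<1.$$
Fix $\phi$ outside this event.

Let $g$ have Euler angles $(a,\beta,a')$. Let $g_0,g_\pi\in H$ be obtained by replacing $\beta$ by $0$ and by $\pi$, and put $t=\cos^2(\beta/2)$. The corner entries of the Wigner matrix are $d^l_{\pm l,\pm l}(\beta)=t^l$ and $d^l_{\pm l,\mp l}(\beta)=(1-t)^l$. For $u=u_l(0)$ and $v=u_l(\theta)$, this gives
$$\langle gu,v\rangle=t^l\langle g_0u,v\rangle+(1-t)^l\langle g_\pi u,v\rangle.$$
Since $1-b\rho\ge(1-\rho)/2$ for $0\le b\le1$ and $|\rho|\le1$,
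$$1-\langle gu,v\rangle\ge\frac t2\big(1-\langle g_0u,v\rangle\big)+\frac{1-t}2\big(1-\langle g_\pi u,v\rangle\big).$$
Averaging over the $s$ degrees yields $\|gx_0-x_\phi\|^2\ge(3\epsilon)^2/2$. Hence $\operatorname{dist}(x_0,x_\phi)>2\epsilon$, and $k^*(\epsilon)\ge k+1$.

### B.4 Estimating the Sample Size

Let $K=\lceil\kappa/40000\rceil\le k+1$ and $t=\sigma^{-2}$. We may assume $t\le K$, since otherwise the claimed bound is less than one.

Let $f$ and $f'$ be the densities of one observation under $x_0$ and $x_\phi$, relative to $\Gamma=N(0,\sigma^2I)$. Both orbit laws are centered, so Jensen's inequality gives $f'\ge e^{-t/2}$. Let $\Delta_j$ be the difference of their $j$th moments. Then $\Delta_j=0$ for $j<K$, and $\|\Delta_j\|_F\le2$ for all $j$. The Gaussian moment generating function gives
$$\int(f-f')^2\,d\Gamma=\sum_j\frac{t^j\|\Delta_j\|_F^2}{j!}\le\frac{4e^tt^K}{K!}.$$
Thus
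$$\mathrm{KL}\le\chi^2\le4e^{3t/2}(et/K)^K\le4(13t/K)^K.$$
An estimator that succeeds under both signals forces the two sample laws to have total variation distance at least $0.8$. Pinsker's inequality then gives $n\,\mathrm{KL}\ge1$, which completes the proof. ∎

## Appendix C. Proof of Theorem 2

The lower bound follows from Theorem 1 at $\epsilon=1/L$ and monotonicity. For the upper bound, suppose that all invariants of degree at most $CL\log^2L$ agree at $x$ and $y$. If $x$ is fixed by $G$, then invariants of degrees one and two give $y=x$. We assume from now on that $x$ is not fixed.

### C.1 Concepts and Cited Results

A *covariant* is an equivariant polynomial map. We use the following classical facts about finite-dimensional real representations of compact Lie groups [8, 11].

- The invariant ring is finitely generated and separates orbits. For a finite group $H$, degree $|H|$ suffices.
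- The covariants between two representations form a finitely generated module over the invariant ring.
- Each representation has finitely many conjugacy classes of stabilizers.

These facts imply the following statement.

**(I)** *For representations $E$ and $E'$, there is a constant $C_{E,E'}$ with this property: if $t\in E'$ is fixed by the stabilizer of $z\in E$, then some covariant of degree at most $C_{E,E'}$ maps $z$ to $t$.*

To see this, approximate the continuous map $gz\mapsto gt$ by polynomials and average over the group. Then $t$ lies in the closure of the linear space of values of covariants at $z$, and hence in that space. That space is spanned by the values of the module generators.

For a probability measure $\nu$ on $G$, put
$$\operatorname{gap}_r(\nu)=1-\max_{1\le l\le r}\Big\|\int\pi_l\,d\nu\Big\|.$$
Varjú's theorem [27, Theorem 6], specialized to $SO(3)$, gives absolute constants $c_0>0$ and $l_*$ such that every $\nu$ satisfies
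$$\operatorname{gap}_L(\nu)\ge c_0\operatorname{gap}_{l_*}(\nu)/\log^2L.\tag{C.1}$$
We may assume $c_0\le1$.

### C.2 Constructing a Low-Frequency Covariant

Let $f$ be the normalized projection of $x$ onto the orthogonal complement of the fixed vectors. Apply Lemma 2 to the law of $gf$, with $\epsilon^2=c_0/\log^2L$.

By averaging, (A.1) holds for some fixed first argument $g_0f$, with a positive integral on the right. Substitute $g_0g$ for $g$ and normalize. We obtain a nonnegative polynomial $w$, of degree at most $k_0=C\log^2L$, such that $d\nu(g)=w(gx)\,dg$ is a probability measure and
$$\int\|gf-f\|^2\,d\nu(g)\le\epsilon^2.$$
It follows that $\operatorname{gap}_L(\nu)\le\epsilon^2/2$, and (C.1) gives $\operatorname{gap}_{l_*}(\nu)\le1/2$. Hence $\int\pi_l\,d\nu\ne0$ for some $1\le l\le l_*$. For a suitable $e\in\mathcal H_l$, the covariant
$$q(v)=\int w(gv)\,\pi_l(g)^{-1}e\,dg$$
therefore satisfies $z:=q(x)\ne0$. Its degree is at most $k_0$.

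The orbits in $\mathcal H_l$ are separated by invariants of bounded degree. Composing these with $q$ shows that $q(y)\in Gz$. After rotating $y$, we may assume $q(y)=z$. Let $H\ne G$ be the stabilizer of $z$. It is either finite or preserves a line.

### C.3 Finite Stabilizers

After rotating $x$ and $y$ together, we may take $H$ from a fixed finite list. Let $p$ be an $H$-invariant polynomial on $V$ of degree at most $|H|$.

Regard $p(g^{-1}v)$ as a polynomial in $v$. Its coefficients are right-$H$-invariant functions of $g$, and they are polynomials of degree at most $|H|L$ in the entries of $g$. By averaging, we may take them to be right-$H$-invariant on all of $\mathbb R^{3\times3}$. They are then polynomials of degree at most $|H|L$ in fixed homogeneous generators $t_i$ of that invariant ring.

Let $G$ act on polynomials of bounded degree on $\mathbb R^{3\times3}$ by $(g\cdot t)(A)=t(Ag)$. Each $t_i$ is fixed by $H$. By (I), $t_i(g)=(g\cdot t_i)(I)$ is a polynomial of bounded degree in $gz$. Hence there is a polynomial $\Phi$ of degree $O(L)$ with $\Phi(gz,v)=p(g^{-1}v)$.

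The $G$-invariant polynomial
$$v\longmapsto\int\Phi(gq(v),gv)\,dg$$
has degree $O(Lk_0)$ and equals $p(v)$ whenever $q(v)=z$. Thus $p(x)=p(y)$ for every such $p$, and $y\in Hx$.

### C.4 Stabilizers That Preserve a Line

Let the line be spanned by a unit vector $n$. By (I), some covariant $\rho$ of degree $O(k_0)$ satisfies $\rho(x)=\rho(y)=nn^\top$.

Let $I_1,\dots,I_b$ be a basis of the invariants of degree at most $48L$ on $\mathbb R^3\times V$. Put
$$\Phi(n',v)=\sum_i\big(I_i(n',v)-I_i(n,x)\big)^2.$$
The product $\Phi(n',v)\Phi(-n',v)$ is even in $n'$. It therefore equals $\Psi(n'n'^\top,v)$ for a polynomial $\Psi$ of degree $O(L)$, which we may average to make invariant.

The invariant $\Psi(\rho(v),v)$ has degree $O(Lk_0)$ and vanishes at $x$, so it vanishes at $y$. Thus $\Phi(n,y)=0$ or $\Phi(-n,y)=0$. Lemma 4 below gives $y\in Gx$. ∎

### C.5 A Technical Lemma

**Lemma 4.** *Let $n$ and $n'$ be unit vectors. If all invariants of degree at most $48L$ agree at $(n,x)$ and $(n',y)$, then the two pairs lie in the same orbit.*

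*Proof.* Rotate both pairs so that $n=n'=e_3$, and complexify. Identify $\mathcal H_l\otimes\mathbb C$ with the space $\mathcal F_l$ of binary forms of degree $2l$. The monomial $\xi^{l+w}\eta^{l-w}$ has weight $w$ under rotations about $e_3$. The vector $e_3$ corresponds to a nonzero multiple of $\xi\eta$.

Let $\mathcal J(n)$ be the self-adjoint generator of rotations about $n$. It is linear in $n$, and $\mathcal J(e_3)$ acts on vectors of weight $w$ as multiplication by $w$. Write $x=\sum_wx_w$ and $y=\sum_wy_w$ for the weight decompositions.

We use the following observation twice. Suppose that a covariant of degree $t$, with values in $\mathcal F_a$, has weight zero at both pairs. Pairing it with $n^a\in\mathcal F_a$ gives an invariant of degree $t+a$ that determines its value. The two values therefore agree if $t+a\le48L$.

*Step 1: the components agree up to phases.* By Lagrange interpolation, projection onto weight $w$ is a polynomial of degree at most $2L$ in $\mathcal J(n)$. Thus $x_w\otimes x_{-w}$ is the value of a covariant of degree at most $4L+2$. It has weight zero, and its irreducible components lie in spaces $\mathcal F_a$ with $a\le2L$. Hence $x_w\otimes x_{-w}=y_w\otimes y_{-w}$.

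Since $x$ and $y$ are real, $x_{-w}=\overline{x_w}$ and $y_{-w}=\overline{y_w}$. It follows that $y_w=e^{\mathrm i\phi_w}x_w$. Let $S=\{w:x_w\ne0\}$, a symmetric set, and put $s=|S|$.

*Step 2: short relations.* Suppose that $w_1+\dots+w_b=0$, with $w_i\in S$ and $bs\le45L$. We claim that $\sum_i\phi_{w_i}\equiv0\pmod{2\pi}$.

Order the terms so that all partial sums have absolute value at most $\max S$. This is achieved by taking a negative term when the current sum is positive, and a nonnegative term otherwise.

For each $w\in S$, interpolate on $S$ alone and then project onto a suitable irreducible summand. This gives a covariant of degree at most $s$ whose value at $x$ is a nonzero monomial of weight $w$ in some $\mathcal F_l$ with $l\le L$. Its value at $y$ is $e^{\mathrm i\phi_w}$ times that monomial.

Starting from $1\in\mathcal F_0$, combine these covariants in the chosen order. If the current form is $A\in\mathcal F_a$ and the next is $A'\in\mathcal F_l$, use the equivariant operation
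$$AA'\in\mathcal F_{a+l}\quad\text{if }a<2L,\qquad A'(\partial_\eta,-\partial_\xi)A\in\mathcal F_{a-l}\quad\text{if }a\ge2L.$$
On monomials, the first operation is always nonzero. The second is nonzero when the resulting weight has absolute value at most $a-l$, which holds because $a-l\ge L$.

The index $a$ never exceeds $3L$. The final covariant has degree at most $bs$, and its value at $x$ is nonzero and of weight zero. The observation above proves the claim.

*Step 3: short relations imply all relations.* If $S\subseteq\{0\}$, Step 2 already gives $x=y$. Otherwise, put $\ell=\max S$ and let $\Gamma\subset\mathbb Z$ be the group generated by $S$.

The group $\Gamma/\ell\mathbb Z$ has at most $L$ elements, and the image of $S$ has at least $s/3$ elements. In the corresponding Cayley graph, the closed neighborhoods of every third vertex on a geodesic are disjoint. The diameter is therefore at most $9L/s$. Correcting by copies of $\pm\ell$, we can write every $u\in\Gamma\cap[-\ell,\ell]$ as a sum of at most $18L/s+1$ elements of $S$.

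Fix such a sum for each $u$, and let $\chi(u)$ be the sum of the corresponding phases. Suppose that $w\in S$ and $u,u+w\in\Gamma\cap[-\ell,\ell]$. The two sums and $w$ form a relation of length $b\le36L/s+3$, so $bs\le45L$. Since $\phi_{-w}\equiv-\phi_w$, Step 2 gives $\chi(u+w)\equiv\chi(u)+\phi_w$.

The phases along any relation, ordered as in Step 2, now telescope to zero. Thus $\phi$ extends to a homomorphism on the cyclic group $\Gamma$. It follows that $\phi_w\equiv w\theta$ for some $\theta$, and $y$ is a rotation of $x$ about $e_3$. ∎

## Appendix D. Proof of Theorem 3

Take
$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad t_0=\Big\lceil C_\alpha\log\frac B{\epsilon\delta}\Big\rceil,\qquad k=2^{J+1}t_0,\qquad N=\lceil B(2k)^\alpha\rceil.$$
Then $k\le4t_0/\epsilon$ and $h(2k)\le N$. A tolerance $\eta\le1/N$ will be chosen at the end.

### D.1 Estimating the Truncation Error

Condition on the batches used before step $j$ of Algorithm 1, and put $C_j=\mathbb E\,\psi_j(X)\psi_j(X)^\top$. Each entry of $\psi_j\psi_j^\top$ is a polynomial of the type in Lemma 3, of order $2j$. Hence
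$$\mathbb E\|\widehat C_j-C_j\|_F^2\le N^2(D+1)^2(1+2k\sigma^2)^{2k}/n_0.$$
Choose
$$n_0=\big\lceil kN^2(D+1)^2(1+2k\sigma^2)^{2k}/(\delta\eta^2)\big\rceil.\tag{D.1}$$
With probability at least $1-\delta$, we have $\|\widehat C_j-C_j\|\le\eta$ for all $j$. From now on, fix an output of Algorithm 1 with this property.

The matrix $C_j$ is the Gram matrix of functions in $W_j$, so its rank is at most $N$. Weyl's inequality gives $\operatorname{tr}(U_jC_jU_j^\top)\ge\operatorname{tr}C_j-2N\eta$. Put
$$\theta_j=\mathbb E\big\|(I-R_j^\top R_j)\bar X^{\otimes j}\big\|^2=\mathbb E\big(\|\bar X\|^{2j}-\|\varphi_j(X)\|^2\big).$$
Since $\|\bar X\|\le1$, we obtain $\theta_j\le\theta_{j-1}+2N\eta$, and therefore $\theta_j\le2kN\eta$.

Let $M_j=\mathbb E\,\bar X^{\otimes j}(\bar X^{\otimes j})^\top$ and $\Delta_j=R_j^\top\Lambda_jR_j-M_j$. Multiplying $M_j$ on both sides by the projection $R_j^\top R_j$ changes it by at most $2\sqrt{\theta_j}$ in trace norm. Also, $R_jM_jR_j^\top=U_jC_jU_j^\top$. Consequently,
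$$\|\Delta_j\|_1\le2\sqrt{2kN\eta}+N\eta\le4\sqrt{kN\eta}.\tag{D.2}$$

### D.2 Comparison with an Ideal Experiment

In the ideal experiment, we draw $X\sim\mu$ and generate each answer with the probabilities $q_i(X)$ of (2.3). The centers are computed from the bases and answers exactly as in Algorithm 2.

Fix the bases. For a sequence $o$ of answers of a given length, let $F_o$ be the corresponding product form. Its order $j$ does not depend on $o$. In the ideal experiment, $p(o\mid x)=F_o[x]$ and $p(o)=\operatorname{tr}(F_oM_j)$.

Let $F_i^+$ be obtained from (2.4) by replacing the scalar coefficients by their absolute values. The factors are positive semidefinite, and
$$Q_{\rm one}\preceq2I,\qquad Q_{\rm dist}\preceq4I,\qquad\sum_iQ_i\preceq6I.$$
The polynomials $1-a_r$ and $b_r$ have degree at most $m$ and are bounded by $m^2$ on $[0,4]$. Expanding them in Chebyshev polynomials shows that their absolute coefficient sums are at most $C^m$. Hence $\sum_iF_i^+\preceq C^mI$.

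Let $F_o^+$ be the corresponding product. Then $-F_o^+\preceq F_o\preceq F_o^+$. Summing over the answers from last to first gives $\sum_oF_o^+\preceq C^kI$. Since $|\operatorname{tr}(F_o\Delta_j)|\le\operatorname{tr}(F_o^+|\Delta_j|)$, the bound (D.2) implies
$$\sum_o|\mathcal L(F_o)-p(o)|\le\gamma:=4C^k\sqrt{kN\eta}.\tag{D.3}$$
The same argument, with $\|S_u\|=1$, gives
$$\sum_o\big|\mathcal L(F_o\otimes S_u)-p(o)\,\mathbb E[X_u\mid o]\big|\le\gamma.\tag{D.4}$$

For nonzero nonnegative vectors $v$ and $v'$,
$$\|v\|_1\,\Big\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\Big\|_1\le2\|v-v'\|_1.$$
If $v'=0$, the inequality holds with any probability vector in place of its normalization. By (D.3), the total variation error of each sampling step, averaged over ideal histories, is at most $\gamma$. There are at most $k$ steps. The real and ideal transcripts are therefore within total variation distance $k\gamma$.

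Next, consider the center computed at the end of stage $j$. If $\mathcal L(F_o)\ge p(o)/2$, then
$$p(o)\big\|z_{j+1}-\mathbb E[X\mid o]\big\|\le2|\mathcal L(F_o)-p(o)|+2\sum_u\big|\mathcal L(F_o\otimes S_u)-p(o)\,\mathbb E[X_u\mid o]\big|.$$
Otherwise, the left side is at most $2p(o)\le4|\mathcal L(F_o)-p(o)|$. Let $O$ denote the bases and answers through stage $j$. Summing over $o$, we obtain in the ideal experiment
$$\mathbb E\big\|z_{j+1}-\mathbb E[X\mid O]\big\|\le6D\gamma.\tag{D.5}$$

### D.3 Estimating the Localization Error

We remain in the ideal experiment. Fix stage $j$ and put $r=2^{-j}$. Let $X'$ be a conditionally independent copy of $X$ given $O$.

For fixed bases, put $\ell(x,o)=p(o\mid x)/p(o)$. The operator $f\mapsto\mathbb E[\mathbb E[f(X)\mid O]\mid X]$ is a positive contraction on $L^2(\mu)$. Its range is spanned by the polynomials $p(o\mid\cdot)\in W_{2k}$, and its trace is $\mathbb E\,\ell(X,O)$. Thus $\mathbb E\,\ell(X,O)\le N$.

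The joint density of $(X,X',O)$, relative to $\mu\otimes\mu$ and counting measure, is
$$\sqrt{\ell(x,o)\ell(x',o)}\ \sqrt{p(o\mid x)p(o\mid x')}.$$
Let $\mathcal E=\{\|X-z_j\|\le r,\ \|X-X'\|>r/4\}$. For $\lambda>0$, the event that either likelihood ratio exceeds $\lambda$ has probability at most $2N/\lambda$. Outside that event, the first square root is at most $\lambda$.

Now sum the second square root over $o$ and average over the bases. On $\mathcal E$, each question in stage $j$ contributes a factor at most $\omega=1-1/500$, by Lemma 5 below. The earlier stages contribute at most one, by Cauchy–Schwarz. Therefore
$$\mathbb P(\mathcal E)\le\inf_{\lambda>0}\big(2N/\lambda+\lambda\omega^{t_0}\big)\le3\sqrt N\,\omega^{t_0/2}.$$

We also have
$$\big\|X-\mathbb E[X\mid O]\big\|\le r/4+2\,\mathbb P\big(\|X-X'\|>r/4\mid X,O\big).$$
Apply Markov's inequality at level $r/8$ to the last term and to (D.5). This yields
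$$\mathbb P\big(\|X-z_j\|\le r,\ \|X-z_{j+1}\|>r/2\big)\le\frac{48}r\big(\sqrt N\,\omega^{t_0/2}+D\gamma\big).$$
Initially, $\|X-z_0\|\le1$. Summing over the stages and coupling the real and ideal transcripts gives
$$\mathbb P(\|\widehat X-X\|>\epsilon)\le\frac{96}\epsilon\big(\sqrt N\,\omega^{t_0/2}+D\gamma\big)+k\gamma.$$

Since $N\le2B(8t_0/\epsilon)^\alpha$, the term containing $\omega$ is at most $\delta/2$ if the constant in $t_0$ is large enough. Each of $N$, $k$, $1/\epsilon$ and $1/\delta$ is at most $2^{C_\alpha k}$. The remaining terms are therefore at most $\delta/2$ for $\eta=D^{-2}2^{-C'_\alpha k}$. Substituting this value into (D.1) gives the stated sample size and running time. ∎

### D.4 A Technical Lemma

**Lemma 5.** *Let $x,x',z\in\mathbb B$ satisfy $\|x-z\|\le r$ and $\|x-x'\|\ge r/4$. For a Haar-random basis,*
$$\mathbb E\sum_{i=0}^{D+1}\sqrt{q_i(x)q_i(x')}\le1-\frac1{500}.$$

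*Proof.* Put $v=(x-z)/r$, $v'=(x'-z)/r$ and $t=\|v-v'\|\ge1/4$. Let $u$ and $u'$ be the unit vectors along $(1,v)$ and $(1,v')$, and put $\rho=\langle u,u'\rangle$. Then
$$1-\rho^2\ge\frac{\|v-v'\|^2}{(1+\|v\|^2)(1+\|v'\|^2)}\ge\frac{t^2}{2(1+(1+t)^2)}\ge\frac1{82}.$$

By polar decomposition of a Gaussian vector, $A:=\mathbb E\sum_{i\ge1}|\langle e_i,u\rangle\langle e_i,u'\rangle|$ equals $\mathbb E|\xi\xi'|$, where $\xi$ and $\xi'$ are standard normal variables with correlation $\rho$. The Hermite expansion of the absolute value contains only even degrees, and its squared constant coefficient is $2/\pi$. Hence
$$A\le\frac2\pi+\Big(1-\frac2\pi\Big)\rho^2\le1-\frac1{246}.$$

Put $a=a_r(\|x-z\|^2)$ and $a'=a_r(\|x'-z\|^2)$, both of which lie in $[1/2,1]$. The expectation in the lemma equals
$$\sqrt{(1-a)(1-a')}+\sqrt{aa'}\,A\le1-\sqrt{aa'}\,(1-A)\le1-\frac1{492}.\qquad∎$$

## Appendix E. Proof of Proposition 2

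Number the vertices of a regular octagon on the circle $\{\xi\in\mathbb S^2:\xi_3=1/2\}$ by $0,\dots,7$. We use the classical homometric pair of Patterson [22],
$$A=\{0,1,3,4\},\qquad A'=\{0,1,2,5\}.$$
Both sets have pairwise cyclic distances $1,1,2,3,3,4$. They are not congruent, since their cyclic gaps are $(1,2,1,4)$ and $(1,1,3,3)$.

The polynomial
$$b_a(\xi)=\sqrt{2L+1}\,\Big(\frac{1+\langle a,\xi\rangle}2\Big)^L$$
is nonnegative and has unit norm. For large $L$, it is exponentially small outside any fixed cap around $a$. Put
$$x=\frac13\sum_{a\in A}b_a,\qquad x'=\frac13\sum_{a\in A'}b_a.$$
Their norms tend to $2/3$.

By compactness, for every $R\in O(3)$ some $a\in RA$ is at least a fixed positive distance from $A'$. Then $\langle Rx-x',b_a\rangle\ge1/3-o(1)$, uniformly in $R$. For large $L$, the distance between the two $O(3)$-orbits thus exceeds $1/4$.

No great circle contains three vertices of the octagon. By compactness, there is a radius $\rho>0$ such that no great circle meets three of the caps of radius $\rho$ around the vertices. Truncate each $b_a/3$ to its cap, rotate it by $g$, and call its restriction to the equator $v_a$. At most two of the $v_a$ are nonzero. Hence every bounded measurable functional $\Phi$ with $\Phi(0)=0$ satisfies
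$$\Phi\Big(\sum_av_a\Big)=\sum_a\Phi(v_a)+\sum_{a<a'}\big[\Phi(v_a+v_{a'})-\Phi(v_a)-\Phi(v_{a'})\big].$$
For uniform $g$, the expectation of the right side depends only on the number of points and their pairwise distances. The truncated images of $x$ and $x'$ therefore have the same law.

It follows that the clean images of $x$ and $x'$ can be coupled to within $e^{-cL}$. By convexity, the Kullback–Leibler divergence between the noisy images is at most $e^{-2cL}/(2\sigma^2)$. Pinsker's inequality, applied as in Section B.4, gives the claim. With several shells of band limit $L$, the same proof applies after copying the two functions to every shell and normalizing. ∎
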